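# Finding Effectors in Undirected Networks: A Constant Factor with (1+ε)k Effectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-EFFECTORS problem asks for $k$ active nodes from which an independent cascade best reproduces an observed 0–1 activation state. On directed networks it is very hard to approximate. We show that the situation changes on *undirected* networks, where the two directions of each edge have the same weight. For all integers $0\le s<k$ and every fixed $\gamma>0$, a randomized polynomial-time algorithm finds at most $k+s$ effectors whose cost is at most $(1+\gamma)\big(1+\frac{k}{s+1}\big)$ times the optimum for $k$. Thus $(1+\epsilon)k$ effectors give ratio $O(1/\epsilon)$, and $k$ effectors give ratio $(1+\gamma)(k+1)$. The topology and the symmetric weights are arbitrary, and there is no additive error. Up to a constant, the trade-off is the best that our linear relaxation can certify. Whether a constant ratio is possible without extra effectors remains open.

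**Keywords:** social networks, information propagation, approximation algorithms, percolation

## 1. INTRODUCTION

Take a path $y_1 - y_2 - y_3 - x$ in which $y_1,y_2,y_3$ are active and $x$ is inactive. The first two edges transmit with probability $1-\epsilon$, and the last with probability $\epsilon^2$. We want two *effectors*, nodes from which a cascade would reproduce this state. The cost of a choice is the expected number of nodes that end in the wrong state. The set $\{y_1,y_3\}$ costs $2\epsilon^2$, while $\{y_1,y_2\}$ costs more than $\epsilon$.

The example shows three difficulties. First, the two sets activate almost equally many nodes, so guarantees for influence maximization do not separate them. Second, the effectors $y_1$ and $y_3$ jointly miss $y_2$ with probability $\epsilon^2$, although each alone misses it with probability $\epsilon$. The cost is therefore not a distance to the nearest effector. Third, inactive nodes make the cost non-monotone.

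Lappas, Terzi, Gunopulos and Mannila [15] introduced this problem and gave a dynamic program for directed trees. For other networks they extract a tree and solve the problem there, with no guarantee on the original network. The question behind their work is whether good effectors can be found in a network with many cycles. We answer it for symmetric influence, allowing a slightly larger budget.

**Our contribution:** Let $A$ be the set of active nodes, $C(X)$ the cost of $X$, and $\mathrm{OPT}_k$ the least cost of at most $k$ nodes.

**THEOREM 1.** *Consider the independent cascade model on an undirected network with rational weights and a 0–1 activation vector. Given integers $0\le s<k$ and a rational $\gamma\in(0,1]$, a randomized algorithm finds, with probability at least $2/3$, a set $Z\subseteq A$ with*
$$|Z|\le k+s\qquad\text{and}\qquad C(Z)\le(1+\gamma)\Big(1+\frac{k}{s+1}\Big)\mathrm{OPT}_k .$$
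*Its running time is polynomial in the input length and $1/\gamma$.*

For $0<\epsilon<1$, the choice $s=\lfloor\epsilon k\rfloor$ gives ratio $(1+\gamma)(1+1/\epsilon)$ with $(1+\epsilon)k$ effectors. The choice $s=k-1$ gives ratio $2(1+\gamma)$. The theorem holds even when $\mathrm{OPT}_k$ is exponentially small. In the same setting it has two consequences that need no extra budget.

- With at most $k$ effectors, we reach cost $(1+\gamma)\min\{(k+1)\mathrm{OPT}_k,\ 2\sqrt{|A|\,\mathrm{OPT}_k}\}$ (Corollary 1). In particular, if some $k$ seeds reach $(1-\eta)n$ of the $n$ nodes in expectation, we find $k$ seeds that reach $(1-O(\sqrt\eta))n$.
- If effectors are paid for instead of budgeted, the objective $C(X)+c|X|$ has a $2(1+\gamma)$-approximation (Corollary 2).

The symmetry assumption cannot be dropped. On directed networks, ratio $n^{1-c}$ is NP-hard for every fixed $c>0$, even with any constant multiple of the budget (Lemma 1). We know of no earlier multiplicative guarantee for $k$-EFFECTORS on general undirected networks.

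**Our approach:** Call a set of nodes *separated* if each member has a good chance of being disconnected from the others. Suppose a solution $Y$ misses each member much less often than that. We show that $Y$ must be nearly as large as the separated set, and must activate nearly as many inactive nodes. Both statements are linear in the miss probabilities of $Y$, so they define a linear relaxation.

To round it, we price each active node in proportion to its proposed miss probability. We then run local search on the expected number of clusters that contain an effector, minus the total price. A local optimum is separated and also reaches every active node well. It is therefore either a good solution or a witness that the proposed probabilities violate the relaxation.

**Roadmap:** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the problem and treats directed networks. Section 5 derives the relaxation, and Section 6 gives the algorithm. Section 7 shows the limit of the relaxation, and Section 8 concludes.

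## 2. RELATED WORK

Bulteau et al. [4] studied the exact and parameterized complexity of finding effectors. They showed that the zero-cost case, on which the inapproximability argument of [15] rests, is solvable in linear time. They also noted that hardness of approximation follows from SET COVER nevertheless. Their hard instances are directed. Tong et al. [19] study other criteria for effectors. Nguyen et al. [17] minimize a similar disagreement cost with no budget on the sources, with a ratio that depends on the size of reverse reachable sets.

When all nodes are active, the optimal solutions are those of influence maximization [12]. On undirected networks that problem remains NP-hard [18], and the greedy algorithm beats $1-1/e$ by a constant [13]. Such ratios allow a constant fraction of the nodes to be missed, however few the optimum misses. The greedy bound for seed minimization [9] brings the misses within a constant factor of the optimum using $O(k\log(n/\mathrm{OPT}_k))$ seeds. Theorem 1 needs $(1+\epsilon)k$ seeds and also accounts for inactive nodes.

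Ceccarello et al. [6] cluster undirected uncertain graphs by the probability that a node is connected to its own center. In our problem any effector may reach a node. Arata et al. [2] solve a deterministic relative, in which sources must meet edge-connectivity demands. Our trade-off resembles that of Lin and Vitter [16] for metric $k$-median, whose filtering step also keeps a separated set of well-served points.

Our probabilistic tool is the conditional correlation inequality of van den Berg, Häggström and Kahn [3]. We use it in the manner of Kozma and Nitzan [14]. Lemma 2 below is a short consequence of their Lemma 2, and our Lemma 3 follows the pattern of conditionings in their Sections 2 and 3. Lemma 3 is a weak relative of their Conjecture 1, which we do not need. Alternating between rounding and cutting goes back to Carr et al. [5], and our update step is the classical relaxation method [1]. The new ingredients are the relaxation in terms of miss probabilities and its rounding through the cluster-count potential.

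## 3. PRELIMINARIES

A network is a graph $G=(V,E,p)$ with $n$ nodes and rational weights $p_e\in[0,1]$. Except in Lemma 1, it is undirected. The activation vector $\mathbf a$ is the indicator of a nonempty set $A\subseteq V$. We assume $k\le n$. We write $Z-z$ for $Z\setminus\{z\}$, and $x(S)$ for $\sum_{v\in S}x_v$.

### 3.1 The information-propagation model

In the *Independent Cascade* (IC) model [12], a newly activated node has one independent attempt at each inactive neighbor, which succeeds with the weight of the edge. Let $\alpha(v,X)$ be the probability that a cascade started at $X$ activates $v$.

An undirected edge is tried in at most one direction, so one coin per edge suffices. Declare each edge $e$ *open* with probability $p_e$, independently. The cascade from $X$ activates the nodes joined to $X$ by open paths. We write $U\leftrightarrow W$ if an open path, possibly of length zero, joins the sets $U$ and $W$. The *cluster* $S_v$ is the set of nodes joined to $v$. The *miss probability* of $v$ is
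$$d_v(X)=\Pr[v\nleftrightarrow X]=1-\alpha(v,X).$$

### 3.2 Two known results

For $U\subseteq V$, let $\mathcal C_U$ be the set of edges on open paths that start in $U$.

**FACT 1** ([3, Theorem 2.1 with $q=1$]). *Let $U,W$ be disjoint sets with $\Pr[U\nleftrightarrow W]>0$. Let $f,g$ be functions of $(\mathcal C_U,\mathcal C_W)$, each nondecreasing in $\mathcal C_U$ and nonincreasing in $\mathcal C_W$. Conditioned on $U\nleftrightarrow W$, we have $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$.*

Weights $0$ and $1$ are covered by continuity. For $W=\emptyset$, the statement follows from Harris's inequality.

**FACT 2** (Karger [11]). *The probability that the open subgraph of an undirected multigraph is disconnected has a fully polynomial randomized approximation scheme, for arbitrary rational edge probabilities.*

## 4. THE PROBLEM

The cost of [15] splits into misses and false activations:
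$$C(X)=\sum_{v\in V}|\mathbf a(v)-\alpha(v,X)|=M(X)+F(X),$$
where
$$M(X)=\sum_{v\in A}d_v(X),\qquad F(X)=\sum_{r\notin A}\Pr[r\leftrightarrow X].$$

**PROBLEM 1 ($k$-EFFECTORS).** *Given $G$, $A$ and $k$, find $X\subseteq A$ with $|X|\le k$ that minimizes $C(X)$.*

Bulteau et al. also allow inactive effectors. To cover both versions, we define $\mathrm{OPT}_k$ as the minimum over *all* $Y\subseteq V$ with $|Y|\le k$. Our algorithm outputs only active nodes.

The next lemma is the standard SET COVER reduction with amplification. We include it for comparison with Theorem 1.

**LEMMA 1.** *Fix an integer $b\ge1$ and $c\in(0,1)$. On directed networks it is NP-hard to find at most $bk$ effectors of cost at most $n^{1-c}\,\mathrm{OPT}_k$, even if all nodes are active and all weights are $1$.*

PROOF. Given $m\ge k$ sets over $u\ge2$ elements, it is NP-hard to distinguish instances with a cover of size $k$ from those with no cover of size $bk$ [7]. Put $\sigma=bm+u$ and $t=\lceil3/c\rceil$. Create a node for each set and $\sigma^t$ nodes for each element. Add an arc from each set to all copies of its elements. Then $n\le\sigma^{t+1}$, so $n^{1-c}\le\sigma^{t-2}$.

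If a cover of size $k$ exists, then $\mathrm{OPT}_k\le m$. Any $bk$ effectors that do not include a cover cost at least $\sigma^t-bm>m\sigma^{t-2}$. A solution of the stated quality therefore includes a cover of size at most $bk$, which distinguishes the two cases. □

## 5. WHAT EVERY SOLUTION MUST PAY

Fix $Z\subseteq A$ and numbers $\pi_z>0$. We call $Z$ *$\pi$-separated* if
$$d_z(Z-z)\ge\pi_z\qquad\text{for all }z\in Z.$$
Let $D_z$ be the event $z\nleftrightarrow Z-z$, and let $D=\bigcap_{z\in Z}D_z$. The events $D_z$ are decreasing and have positive probability, so $\Pr[D]>0$ by Harris's inequality.

### 5.1 The number of effectors

We state the first bound for fractional solutions, which Section 7 needs. For $x\in\mathbb R_{\ge0}^V$, put $d_v(x)=\mathbb E[(1-x(S_v))_+]$, where $t_+=\max\{t,0\}$. If $x$ is the indicator of $Y$, then $d_v(x)=d_v(Y)$.

**LEMMA 2.** *If $Z$ is $\pi$-separated, then every $x\in\mathbb R_{\ge0}^V$ satisfies*
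$$\sum_{z\in Z}\Big(1-\frac{d_z(x)}{\pi_z}\Big)\le x(V).$$

PROOF. Let $f_z=(1-x(S_z))_+$, which is nonincreasing in $\mathcal C_{\{z\}}$. The event that the nodes of $Z-z$ are pairwise disconnected is nonincreasing in $\mathcal C_{Z-z}$, and its intersection with $D_z$ is $D$. Apply Fact 1 to $-f_z$ and this event, with $U=\{z\}$ and $W=Z-z$. We obtain
$$\mathbb E[f_z\mid D]\le\mathbb E[f_z\mid D_z]\le\frac{\mathbb E[f_z]}{\Pr[D_z]}\le\frac{d_z(x)}{\pi_z}.$$
On $D$ the clusters $S_z$ are disjoint, so $\sum_z(1-f_z)\le\sum_zx(S_z)\le x(V)$. Take expectations conditioned on $D$. □

### 5.2 The false activations

Split each false activation equally among the members of $Z$ that cause it. The *share* of $z\in Z$ is
$$w_z=\mathbb E\sum_{r\in S_z\setminus A}\frac1{|S_r\cap Z|},\qquad\text{so that}\qquad\sum_{z\in Z}w_z=F(Z).$$

**LEMMA 3.** *If $Z$ is $\pi$-separated, then every $Y\subseteq V$ satisfies*
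$$\sum_{z\in Z}w_z\Big(1-\frac{d_z(Y)}{\pi_z}\Big)_+\le F(Y).$$

PROOF. Fix $r\notin A$, a nonempty $T\subseteq Z$, and $z\in T$. Suppose the event $E_{r,T}=\{S_r\cap Z=T\}$ has positive probability. Let $Q$ be the event $T\nleftrightarrow Z\setminus T$. Let $I$ be the event that every node of $T$ is joined to $r$. Then $E_{r,T}=Q\cap I$, and on this event $r$ and $z$ lie in one cluster. We claim that
$$
\begin{aligned}
\Pr[r\leftrightarrow Y\mid E_{r,T}]
&=\Pr[z\leftrightarrow Y\mid Q,\ I]\\
&\ge\Pr[z\leftrightarrow Y\mid Q]\\
&\ge\Pr[z\leftrightarrow Y\mid Q,\ z\nleftrightarrow T-z]\\
&=\Pr[z\leftrightarrow Y\mid D_z,\ T-z\nleftrightarrow Z\setminus T]\\
&\ge\Pr[z\leftrightarrow Y\mid D_z].
\end{aligned}
$$
The conditioning events in the last four lines contain $D$, so they have positive probability.

The first two inequalities are Fact 1 with $U=T$ and $W=Z\setminus T$. Indeed, the events $z\leftrightarrow Y$ and $I$ are nondecreasing in $\mathcal C_T$, and the event $z\nleftrightarrow T-z$ is nonincreasing in it. The equality that follows describes one event in two ways. The last inequality is Fact 1 with $U=\{z\}$ and $W=Z-z$, because $T-z\nleftrightarrow Z\setminus T$ is nonincreasing in $\mathcal C_{Z-z}$.

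Now $\Pr[z\nleftrightarrow Y\mid D_z]\le d_z(Y)/\pi_z$. Averaging the claim over $z\in T$ gives
$$\Pr[r\leftrightarrow Y,\ E_{r,T}]\ge\frac{\Pr[E_{r,T}]}{|T|}\sum_{z\in T}\Big(1-\frac{d_z(Y)}{\pi_z}\Big)_+ .$$
Sum over $T$ and $r$. The left sides sum to at most $F(Y)$, and the coefficients belonging to $z$ sum to $w_z$. □

### 5.3 The relaxation

Let $Y$ be optimal, and put $\delta^*_v=d_v(Y)$ for $v\in A$. Let $B\ge\mathrm{OPT}_k$. By Lemmas 2 and 3, the vector $\delta=\delta^*$ lies in $[0,B]^A$ and satisfies
$$\sum_{z\in Z}\Big(1-\frac{\delta_z}{\pi_z}\Big)\le k,\tag{1}$$
$$\delta(A)+\sum_{z\in Z}\hat w_z\Big(1-\frac{\delta_z}{\pi_z}\Big)\le B,\tag{2}$$
for every $\pi$, every $\pi$-separated $Z$, and all numbers $0\le\hat w_z\le w_z$. These linear inequalities in $\delta$ form our relaxation.

To see how they will be used, suppose that $\delta>0$ satisfies them all, and put $\pi=\lambda\delta$ with $\lambda\ge2$. Suppose also that $Z$ is $\pi$-separated and that $d_v(Z)\le\pi_v$ for every $v\in A$. Then (1) gives $|Z|\le k\lambda/(\lambda-1)$. Inequality (2) gives $C(Z)\le\lambda\delta(A)+F(Z)\le\lambda B$. It remains to find such a pair $(\delta,Z)$.

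## 6. FINDING EFFECTORS ON UNDIRECTED NETWORKS

### 6.1 Estimating rare errors

Plain simulation cannot measure exponentially small costs. Relative approximation of a single miss probability is even #BIS-hard [8]. We only need accuracy relative to the probability that *some* node is wrong.

Let $\mathcal E_X$ be the event that the cascade from $X$ does not end at exactly $A$, and put $q(X)=\Pr[\mathcal E_X]$. A *boundary edge* joins $A$ to $V\setminus A$. Let $\beta$ be the probability that some boundary edge is open. The two ends of an open boundary edge finish in the same state, so one of them is wrong. Hence
$$\beta\le q(X)\le C(X)\qquad\text{for every }X\subseteq V.\tag{3}$$

**LEMMA 4.** *Let $X\subseteq A$. Let $f$ be a polynomial-time computable function of the open subgraph, with values in $[0,1]$, that vanishes outside $\mathcal E_X$. Then $\mathbb E[f]$ can be estimated within $\pm\xi\,q(X)$, with failure probability $\rho$, in time polynomial in the input length, $1/\xi$ and $\log(1/\rho)$.*

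PROOF. If $X=\emptyset$, then $q(X)=1$ and plain sampling suffices. Otherwise $\mathcal E_X$ is the disjoint union of two events.

The first is that some boundary edge is open. Its probability $\beta$ is computed exactly. We sample conditionally on it by first choosing which boundary edge is the earliest open one in a fixed order.

The second is that all boundary edges are closed and the open subgraph of $G[A]/X$ is disconnected, where $G[A]/X$ is $G[A]$ with $X$ merged into one node. By Fact 2, its probability can be estimated within a factor $1\pm\xi/4$. We sample conditionally on it by self-reduction [10], deciding the edges of $G[A]/X$ one at a time. The next edge $e$ is open with conditional probability
$$\frac{p_eu_1}{p_eu_1+(1-p_e)u_0},$$
where $u_1$ and $u_0$ are the disconnection probabilities of the current graph with $e$ contracted and deleted, respectively. Estimating these with relative error $O(\xi/|E|)$ gives a sample within total variation distance $\xi/4$. All remaining edges are drawn independently.

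With $O(\xi^{-2})$ samples we estimate each of the two conditional means of $f$ within $\xi/2$. Their weighted sum has error at most $\xi\,q(X)$. Taking the median of repetitions reduces the failure probability to $\rho$. □

Let $f$ be the fraction of nodes in the wrong state. Lemma 4 and (3) then approximate $C(X)$ to any relative accuracy.

The algorithms below request polynomially many estimates. We choose $\rho$ so that all are accurate with probability at least $2/3$, and we assume from now on that they are. Every loop is cut off at its stated bound.

### 6.2 The `Stabilize` algorithm

Fix a guess $B>0$ with $B\ge\beta$, and set
$$\theta=\frac\gamma{12},\qquad\lambda_0=\frac{k+s+1}{s+1}\ge2,\qquad\lambda=(1+\theta)\lambda_0,\qquad\mu=\frac{\theta B}{n}.$$
`Stabilize` receives prices $\pi_v\in[\mu,\lambda B+\mu]$ for $v\in A$, and starts with $Z=A$. In each round it computes an estimate $\hat d_v$ of $d_v(Z-v)$ for every $v\in A$. It then makes one of the following moves, or stops if none is available.

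- Remove a node $v\in Z$ with $\hat d_v<(1+\theta/4)\pi_v$.
- Add a node $v\in A\setminus Z$ with $\hat d_v>(1+3\theta/4)\pi_v$.

The estimates come from Lemma 4 with $X=Z-v$ and $\xi=\theta^2/(80\lambda n^2)$. The lemma applies because missing the active node $v$ implies $\mathcal E_X$.

**LEMMA 5.** *`Stabilize` stops after at most $32\lambda n^2/\theta^2$ moves. Its output $Z$ is $\pi$-separated, satisfies $d_v(Z)\le(1+\theta)\pi_v$ for all $v\in A$, and has $q(Z)\le5\lambda nB$.*

PROOF. Let $N(Z)$ be the expected number of clusters that meet $Z$. Adding $v$ increases that number exactly when $v$ is not joined to the other nodes. Hence
$$N(Z\cup\{v\})-N(Z-v)=d_v(Z-v).\tag{4}$$
Put $t_v=(1+\theta/2)\pi_v$ and $\Phi(Z)=N(Z)-t(Z)$. Note that $t(A)\le4\lambda nB$. We show by induction that every move increases $\Phi$ by at least $\theta\mu/8$.

Suppose this has held so far. Then $\Phi(Z)\ge\Phi(A)$, and so $N(A)-N(Z)\le t(A)$. On $\mathcal E_Z$, either a boundary edge is open or some cluster meets $A$ but not $Z$. Therefore
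$$q(Z)\le\beta+N(A)-N(Z)\le5\lambda nB.$$

Fix $v\in A$ and write $d=d_v(Z-v)$. If $v\leftrightarrow Z-v$, then $Z$ and $Z-v$ activate the same nodes. Thus $q(Z-v)\le q(Z)+d$, and
$$|\hat d_v-d|\le\xi(5\lambda nB+d)\le\frac{\theta\pi_v}{16}+\frac{\theta d}{32}.$$
If $d\le2\pi_v$, this error is at most $\theta\pi_v/8$. If $d>2\pi_v$, then $\hat d_v>(1+3\theta/4)\pi_v$.

It follows that a removed node has $d<(1+3\theta/8)\pi_v$, and an added node has $d>(1+5\theta/8)\pi_v$. By (4), either move increases $\Phi$ by at least $\theta\pi_v/8\ge\theta\mu/8$. This completes the induction.

Since $\Phi\le N(A)=\Phi(A)+t(A)$, there are at most $8t(A)/(\theta\mu)\le32\lambda n^2/\theta^2$ moves. At termination, the same error bounds give $d\ge\pi_v$ for $v\in Z$, and $d\le(1+\theta)\pi_v$ for $v\in A\setminus Z$. For $v\in Z$ we have $d_v(Z)=0$. □

### 6.3 The `Reprice` algorithm

`Reprice` maintains a vector $\delta\in[0,B]^A$, initially zero. Put $\Gamma=4n^5/\theta^2$. The algorithm repeats the following steps at most $\lfloor4\Gamma/\theta^2\rfloor+1$ times, and reports failure if it has not returned a set by then.

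1. Let $\pi_v$ be the least multiple of $\mu$ that exceeds $\lambda\delta_v$. Obtain $Z$ from `Stabilize`.
2. If $|Z|>k+s$, define the affine function
$$\ell(y)=\sum_{z\in Z}\Big(1-\frac{y_z}{\pi_z}\Big)-k,$$
and go to Step 4.
3. Compute numbers $\hat w_z$ with $(w_z-\mu)_+\le\hat w_z\le w_z$, and define
$$\ell(y)=\frac1B\Big(y(A)+\sum_{z\in Z}\hat w_z\Big(1-\frac{y_z}{\pi_z}\Big)\Big)-1 .$$
If $\ell(\delta)\le\theta$, return $Z$.
4. Replace $\delta$ by $\delta-\frac{\theta B^2}{2\Gamma}\nabla\ell$, and clip each coordinate to $[0,B]$.

For Step 3, the random variable that defines $w_z$ is at most $n$ and vanishes outside $\mathcal E_Z$. Since $q(Z)\le5\lambda nB$, Lemma 4 estimates $w_z$ within $\mu/2$ in polynomial time. We subtract $\mu/2$ and take the positive part.

The prices are polynomially bounded multiples of $\mu$, so all gradients have polynomial bit length. Hence so does $\delta$, and `Reprice` runs in polynomial time.

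**LEMMA 6.** *Any set $Z$ returned by `Reprice` has $|Z|\le k+s$ and $C(Z)\le(1+\theta)^5\lambda_0B$.*

PROOF. The size bound follows from Step 2. Write $\hat F=\sum_z\hat w_z$. Since $\delta_z/\pi_z\le1/\lambda$, the test in Step 3 gives
$$\delta(A)+(1-1/\lambda)\hat F\le(1+\theta)B.$$
Multiplying by $\lambda\ge2$, we get $\lambda\delta(A)+\hat F\le(1+\theta)\lambda B$.

By Lemma 5,
$$M(Z)\le(1+\theta)\pi(A)\le(1+\theta)(\lambda\delta(A)+\theta B).$$
Also $F(Z)\le\hat F+\theta B$. Adding these bounds,
$$C(Z)\le(1+\theta)^2\lambda B+3\theta B\le(1+\theta)^5\lambda_0B,$$
where the last step uses $\lambda=(1+\theta)\lambda_0$ and $\lambda_0\ge2$. □

**LEMMA 7.** *If $B\ge\mathrm{OPT}_k$, then `Reprice` returns a set.*

PROOF. Consider an iteration that reaches Step 4. The set $Z$ is $\pi$-separated, so (1) or (2) gives $\ell(\delta^*)\le0$.

On the other hand, $\ell(\delta)\ge\theta/2$. If $\ell$ was defined in Step 3, this holds because the test failed. If it was defined in Step 2, then
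$$\ell(\delta)\ge(k+s+1)\Big(1-\frac1\lambda\Big)-k=(s+1)\frac{\theta}{1+\theta}\ge\frac\theta2 .$$

A false activation from $Z\subseteq A$ needs an open boundary edge, so $\hat w_z\le n\beta\le nB$. Together with $\pi_z\ge\mu$, this bounds every coordinate of $\nabla\ell$ by $2n^2/(\theta B)$ in absolute value. Hence $\|\nabla\ell\|^2\le\Gamma/B^2$.

Let $\tau=\theta B^2/(2\Gamma)$, and let $\delta'$ be the updated vector. Clipping does not increase the distance to $\delta^*\in[0,B]^A$. Therefore
$$
\begin{aligned}
\|\delta'-\delta^*\|^2
&\le\|\delta-\delta^*\|^2-2\tau\big(\ell(\delta)-\ell(\delta^*)\big)+\tau^2\|\nabla\ell\|^2\\
&\le\|\delta-\delta^*\|^2-\frac{\theta^2B^2}{4\Gamma}.
\end{aligned}
$$
Initially the squared distance is at most $\delta^*(A)^2\le B^2$. So Step 4 is executed at most $4\Gamma/\theta^2$ times. □

PROOF OF THEOREM 1. We first test whether $\mathrm{OPT}_k=0$. This holds exactly when $\beta=0$ and the edges of weight $1$ divide $A$ into at most $k$ components. Necessity follows from (3) and from the fact that, with positive probability, only those edges are open. For sufficiency, one node from each component has cost zero. In this case we return such a set.

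Otherwise, $\mathrm{OPT}_k$ is at least the smallest positive probability of an open subgraph. By (3),
$$\mathrm{OPT}_k\ge B_0:=\max\Big\{\beta,\ \prod_{e:\,0<p_e<1}\min\{p_e,1-p_e\}\Big\}.$$
Run `Reprice` with $B=B_0(1+\theta)^j$ for $j=0,1,\dots$, and output the first set returned. Since $\mathrm{OPT}_k\le n$, polynomially many guesses suffice.

By Lemma 7, the successful guess has $B\le(1+\theta)\mathrm{OPT}_k$. By Lemma 6, the output has at most $k+s$ nodes and costs at most
$$(1+\theta)^6\lambda_0\,\mathrm{OPT}_k\le e^{\gamma/2}\lambda_0\,\mathrm{OPT}_k\le(1+\gamma)\lambda_0\,\mathrm{OPT}_k.\qquad\square$$

### 6.4 Guarantees without extra budget

Both corollaries have the assumptions, success probability and polynomial running time of Theorem 1.

**COROLLARY 1.** *One can find at most $k$ active nodes of cost at most*
$$(1+\gamma)\min\Big\{(k+1)\,\mathrm{OPT}_k,\ 2\sqrt{|A|\,\mathrm{OPT}_k}\Big\}.$$

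PROOF. Let $\gamma'=\gamma/10$. For each $s<k$, apply Theorem 1 with accuracy $\gamma'$ and a suitably small failure probability. If the output has more than $k$ nodes, keep a uniformly random $k$ of them.

Discarding nodes does not increase $F$. An activated node has an effector in its cluster, and that effector is discarded with probability at most $s/(k+s)$. The expected cost is thus at most
$$(1+\gamma')\,\frac{k+s+1}{s+1}\,\mathrm{OPT}_k+\frac{s}{k+s}\,|A|.\tag{5}$$

The case $s=0$ gives the first bound and settles $\mathrm{OPT}_k=0$. Otherwise put $R=\sqrt{|A|/\mathrm{OPT}_k}$. If $R<2$, the empty set meets the second bound. If $R\ge2$, take the least $s$ with $(k+s+1)/(s+1)\le R$. Then $s<k$, and minimality gives $s/(k+s)\le1/R$. So (5) is at most $2(1+\gamma')\sqrt{|A|\,\mathrm{OPT}_k}$.

By Markov's inequality, a random subset costs at most $1+\gamma'$ times its expectation with probability at least $\gamma'/2$. Draw polynomially many subsets for each $s$, and include the empty set. Estimate all their costs within a factor $1\pm\gamma'$ by Lemma 4, and return the best. □

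**COROLLARY 2.** *For any rational $c\ge0$, one can find $Z\subseteq A$ with*
$$C(Z)+c|Z|\le2(1+\gamma)\min_{Y\subseteq V}\big(C(Y)+c|Y|\big).$$

PROOF. Apply Theorem 1 for each $k=1,\dots,n$, with $s=k-1$ and accuracy $\gamma/10$. Add the empty set as a candidate. The candidate for $k=|Y|$ is within a factor $2(1+\gamma/10)$ of $Y$ in both terms. Select among the candidates by Lemma 4, as above. □

## 7. A WORST-CASE EXAMPLE

Could a better rounding of the same relaxation avoid the factor $k/(s+1)$? The next example shows that it could save at most a constant factor. All its nodes are active, so (2) reduces to $\delta(A)\le B$.

**LEMMA 8.** *Let $s\ge0$, let $m$ be a sufficiently large multiple of $20$, and put $k=2(s+1)m$. There are an undirected network with $A=V$ and a vector $\delta\ge0$ satisfying every inequality (1), such that any set of at most $k+s$ nodes costs at least $\frac m{320}\,\delta(V)$.*

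PROOF. Put $a=1/m^2$. A *spider* has a center $c$ and $m$ arms $c-h_i-z_i$, with all edge weights equal to $1-a$. We give each node a multiplicity by attaching copies of it through edges of weight $1$. The multiplicities are $m^3/10$ for $z_i$, $m^4$ for $h_i$, and $2^{-m/2}a^{-m}$ for $c$. The network consists of $r=2(s+1)$ disjoint spiders.

*The vector.* Let $x$ place mass $10/m$ on each $h_i$ and mass $1-10/m$ on each $z_i$. Its total mass is $k$. By Lemma 2, the vector $\delta_v=d_v(x)$ satisfies (1).

A cluster containing a whole arm has mass at least $1$. This gives
$$\delta_{z_i}=\frac{10a}m,\qquad\delta_{h_i}\le a\big(a+(2a)^{m-1}\big)\le2a^2.$$
The cluster of $c$ has mass below $1$ only if it contains no $z_i$ and fewer than $m/10$ of the $h_i$. Each such cluster has probability at most $a^m$. Hence
$$\delta_c\le a^m\sum_{j<m/10}\binom mj\le2^{m/2}a^m .$$
Counting multiplicities, $\delta(V)\le r(m+2m+1)\le4rm$.

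*The cost of a solution.* Suppose that $e$ arms contain no effector. In each of them $h_i$ is missed with probability at least $a$, which costs $m^2$.

Call a spider *plain* if it has exactly one effector in each arm and none at its center. Apart from one effector in each nonempty arm, the solution has at most $s+e$ effectors. Hence at least $r-s-2e$ spiders are plain.

Consider a plain spider. If at least $m/4$ of its effectors lie at nodes $h_i$, the corresponding nodes $z_i$ cost at least $m^2/40$ in total. Otherwise the center is missed with probability at least $a^m(2-a)^{3m/4}$. For large $m$, this costs at least $2^{-m/2}(2-a)^{3m/4}\ge m^2/40$.

The total cost is therefore at least
$$em^2+(r-s-2e)\frac{m^2}{40}\ge\frac{rm^2}{80}\ge\frac m{320}\,\delta(V).\qquad\square$$

This is a limit of the relaxation and is not a hardness result. The example has $(s+1)m^{O(m)}$ nodes, so it also leaves room for a ratio polylogarithmic in $n$.

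## 8. CONCLUSIONS

Under independent cascades on any undirected network, $(1+\epsilon)k$ effectors found in randomized polynomial time explain a 0–1 activation state within a factor $O(1/\epsilon)$ of the best $k$. No tree needs to be extracted, because symmetry alone supplies the necessary structure. We have not optimized the running time, and we report no experiments. The main open question is whether exactly $k$ effectors admit a constant ratio. By Lemma 8, this would require a stronger lower bound than the one used here.
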